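# Sharp Approximation Rates for Pooling in Variable-Input Deep Operator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Variable-Input Deep Operator Network (VIDON) applies a nonlinear map to each sensor reading separately and retains only $k$ averages. We ask how accurately these averages can determine the input function. On the unit ball of $H^1(0,1)$, in the uniform norm, linear encoders achieve the rate $k^{-1/2}$ and general continuous encoders achieve $k^{-1}$. We prove that the optimal rate for stable pooling is $k^{-3/4+o(1)}$, even with unlimited sensors. For $W^{1,p}(0,1)$ with $2\le p<\infty$, the sharp exponent is $1-1/p^2$. We also prove that, for these $p$, pooling beats all linear encoders by a power of $k$ in every dimension $d$ and for every integer smoothness $s>d/p$.

## 1 Introduction

Operator learning approximates maps between function spaces, such as solution operators of partial differential equations, from data. Many architectures begin by reducing the input function to $k$ numbers. Later layers cannot restore what is lost in this step, so the encoding error limits the accuracy of the whole model [12].

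Two kinds of encoders are well understood. Point values, Fourier coefficients and principal components are *linear*, and their accuracy is limited by Gelfand widths. General *continuous* encoders are described by manifold widths [7, 10]. In the uniform norm these differ considerably: on the unit ball of $H^1(0,1)$, the optimal errors are of order $k^{-1/2}$ and $k^{-1}$. A nonlinear encoder can spend its numbers where the input is steep, for instance by recording equally spaced points along its graph.

The VIDON of Prasthofer, De Ryck and Mishra [15] lies between these two kinds. Each reading passes through a neural network, but the sensors do not interact before they are averaged. The compression is substantial: the Darcy experiment of [15] reduces 2601 readings to 256 numbers. However, the efficiency theorems of [15] only emulate features that are linear in the reading, and a DeepONet is recovered there by spending one head per sensor.

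This raises the question of *what the nonlinearity before the pooling is worth*. A single sensor cannot see whether the input is steep, which suggests that nothing is gained. On the other hand, its nonlinear features are arbitrary, which suggests that they might imitate any encoder.

We show that the truth is strictly in between, and we find the exponent (Table 1). Section 2 formulates the problem. Section 3 gives an upper bound for Sobolev balls in any dimension and a matching lower bound for $W^{1,p}(0,1)$. Complete proofs are in the supplementary material (**SM**).

| Encoder with $k$ outputs | Rate on $W^{1,p}(0,1)$ | Rate on $H^1(0,1)$ |
|---|---|---|
| Linear (classical) | $k^{-(1-1/p)}$ | $k^{-1/2}$ |
| **Stable pooling (this paper)** | $k^{-(1-1/p^2)+o(1)}$ | $k^{-3/4+o(1)}$ |
| Continuous (classical) | $k^{-1}$ | $k^{-1}$ |

*Table 1: Optimal worst-case errors in the uniform norm, for $2\le p<\infty$.*

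## 2 Pooled operator networks

**Setting.** Let $\Omega=[0,1]^d$, $s\in\mathbb N$ and $1\le p<\infty$, with
$$r:=s/d-1/p>0.$$
The inputs range over the unit ball $\mathcal K$ of $W^{s,p}(\Omega)$. We measure errors in the uniform norm, through which [15] controls the input error for the Darcy and Allen–Cahn equations.

**Pooling.** A *pooled network of width $k$* is a map
$$\mathcal N(u)=\Phi(Z(u)),\qquad Z(u)=\int_\Omega F(x,u(x))\,d\varrho(x)\in\mathbb R^k. \tag{2.1}$$
Here $F$ is a Borel feature map, the readout $\Phi$ takes values in $C(\Omega)$, and $\varrho$ is the empirical measure of $m$ sensors. For $m=\infty$ we allow any probability measure. The network is *$B$-stable* if $F$ is $B$-Lipschitz in its second argument and $\Phi$ is $B$-Lipschitz on $Z(\mathcal K)$.

**Heads.** A VIDON head with logit network $\omega$ and value network $\nu$, with values in $\mathbb R^q$, returns
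$$\frac{\sum_j e^{\omega(x_j,u(x_j))}\,\nu(x_j,u(x_j))}{\sum_j e^{\omega(x_j,u(x_j))}}.$$
Hence a VIDON with $H$ heads has the form (2.1) with $k=H(q+1)$. The divisions, the rest of the branch net and the trunk net are absorbed into $\Phi$. Suppose that, on the relevant ranges, the logits are bounded by $\log B$, the values are bounded by $B$, and $\omega$, $\nu$ and the map from heads to output are $B$-Lipschitz. Then the VIDON is $(kB)^{O(1)}$-stable. Conversely, one head with constant logits computes $Z(u)$.

**Encoding error.** We study
$$e(k,m,B)=\inf_{\mathcal N}\ \sup_{u\in\mathcal K}\|u-\mathcal N(u)\|_\infty,$$
where the infimum is over $B$-stable pooled networks of width $k$ with at most $m$ sensors. If an operator $\mathcal G$ is Lipschitz on $C(\Omega)$, then $\mathcal G\circ\mathcal N$ approximates it to the same order from the same $k$ averages.

**Related work.** Universality of pooled operator architectures is studied in [11, 15, 18]. Lower bounds on the latent dimension of deep sets [17, 19] concern arbitrary functions of arbitrary sets, rather than samples of a Sobolev function. The recovery of a function from the polynomial moments of its graph, a special case of (2.1), is studied in [14]. Our stability condition is in the spirit of the stable manifold widths of [5], and the classical rates in Table 1 are surveyed in [10]. To our knowledge, these were the best available upper and lower bounds for pooling on $\mathcal K$.

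Several ingredients of the proofs are borrowed. Shifted staircases go back to Kolmogorov's superposition theorem [9], and the sparsity of the jumps of a quantized signal is used in [3]. The marking procedure in the lower bound is modeled on online row sampling [6]. The use of a randomly translated curved set comes from lattice point counting [9], and the final rounding uses vector balancing [1, 13].

## 3 Rigorous analysis of pooling

**Linear heads.** As a benchmark, we recall the classical Gelfand width bound (**SM** B.1).

**Proposition 3.1.** *Let $p\ge2$. If $F$ is affine in its second argument, then every network (2.1) has worst-case error at least $ck^{-r}$, where $c=c(s,p,d)>0$.*

Thus linear heads need $k\gtrsim m$ to retain the accuracy $m^{-r}$ that $m$ sensors provide.

**Nonlinear heads.** Nonlinear features retain this accuracy with far fewer averages (**SM** B.2).

**Theorem 3.2.** *Let $\gamma=\frac p{p+1}$ if $s=1$, and $\gamma=1-\frac d{p(s+d)}$ if $s\ge2$. There is $C=C(s,p,d)$ such that, for all $k\ge2$, $m\ge1$ and $B\ge k^C$,*
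$$e(k,m,B)\le C\big(m^{-r}+(k/\log k)^{-r/\gamma}\big).$$
*This accuracy is attained by a VIDON with one head and a regular grid of sensors. There is also a one-head VIDON whose expected error is at most $C(k/\log k)^{-r/\gamma}$ for every $u\in\mathcal K$ and every number $m\ge k^C$ of independent uniform sensors.*

Since $\gamma<1$, this rate is strictly better than that of Proposition 3.1. In the construction, each sensor quantizes its reading with a continuous, shifted staircase. The shifts are chosen so that no input can put many readings on the ramps between the steps. The quantized vectors then lie in a small union of low-dimensional subspaces, which a random matrix compresses.

**The limit of pooling.** Our main result shows that no choice of heads or sensors improves this exponent on $W^{1,p}(0,1)$.

**Theorem 3.3.** *Let $d=s=1$ and $2\le p<\infty$. For every $\delta>0$ there is $c>0$ such that, for all sufficiently large $k$,*
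$$e\big(k,\infty,\exp(k^c)\big)\ge k^{-(1-1/p^2)-\delta}.$$

The proof, given in **SM** B.3, constructs two inputs with almost the same averages. They differ by one tall narrow bump, whose effect is cancelled by many small perturbations elsewhere. As the features are nonlinear, these perturbations must be made at specific heights, and travelling between heights costs Sobolev norm. A multiscale sweep locates the bump so that the required heights change quickly only near it. Random selection then produces an affordable cancellation with fractional coefficients, and vector balancing turns it into an actual pair of functions.

Any $m$ sensors miss a bump of height $cm^{-(1-1/p)}$. The two theorems therefore give the joint dependence on width and sensors.

**Corollary 3.4.** *Let $d=s=1$, $2\le p<\infty$ and $B=k^A$, with $A$ fixed and sufficiently large. For every $\delta>0$, all large $k$ and all $m$,*
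$$m^{-(1-1/p)}+k^{-(1-1/p^2)-\delta}\ \lesssim\ e(k,m,B)\ \lesssim\ m^{-(1-1/p)}+(k/\log k)^{-(1-1/p^2)}.$$

Hence the width needed to retain the accuracy of $m$ sensors is $m^{p/(p+1)+o(1)}$. For $H^1$ it is $m^{2/3+o(1)}$.

## 4 Discussion

Two design choices of VIDON have a measurable effect. Applying a network to each reading before pooling gains a power of $k$ over all linear encoders. Forbidding interactions between sensors loses a power of $k$ against general continuous encoders. On $H^1(0,1)$, the gain and the loss are both $k^{1/4+o(1)}$.

The results have limitations. Sharpness is proved only for $d=s=1$ and $p\ge2$, and only up to a factor $k^{o(1)}$. The lower bound allows very large Lipschitz constants, but not arbitrary ones. Its two inputs depend on the sensor set, so it does not bound the expected error at a fixed input under random sensors. Finally, we count only the pooled width. We neither bound the size of the readout network nor examine whether training finds the features of Theorem 3.2.

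## A Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and for the measure of a set. For a positive definite matrix $M$, we put $\|z\|_M^2=z^\top Mz$. We use the following standard results.

**Lemma A.1** (Bramble–Hilbert, [8, Ch. 4]). *On every cube $Q\subset\Omega$ there is a polynomial $P$ of degree less than $s$ with $\|u-P\|_{L^\infty(Q)}\le C|Q|^r\|u\|_{W^{s,p}(Q)}$. Consequently, for a regular grid of $m\ge C$ points,*
$$\|u\|_\infty\le C\max_j|u(x_j)|+Cm^{-r}\|u\|_{W^{s,p}}.$$

**Lemma A.2** (Chernoff). *Let $X_i\in[0,1]$ be adapted, with conditional means summing to at most $\mu$. Then $\mathbb P(\sum X_i\ge2\mu)\le e^{-\mu/3}$, and $\mathbb P(\sum X_i\ge t)\le2^{-t}$ for $t\ge6\mu$.*

**Lemma A.3** ([2, 4]). *Let $S\subset\mathbb R^m$ be a union of at most $e^n$ subspaces of dimension at most $n$. If $k\ge Cn$, there is $A\in\{\pm k^{-1/2}\}^{k\times m}$ with $|A(q-q')|\ge|q-q'|/2$ for all $q,q'\in S$.*

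**Lemma A.4** ([1] combined with [13]). *Given finitely many $g_\alpha\in\mathbb R^n$ and $c_\alpha\in[-1,1]$, there are $\tilde c_\alpha\in\{0,\pm1\}$ with*
$$\Big\|\sum_\alpha(c_\alpha-\tilde c_\alpha)g_\alpha\Big\|_\infty\le C\sqrt{\log 2n}\,\max_\alpha|g_\alpha|.$$

**Lemma A.5** (divergence theorem and van der Corput's lemma, [16, Ch. VIII]). *The Fourier transform of the indicator of $\{(x,y):|y|<1-x^2\}$ is $O(|\xi|^{-3/2})$.*

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1 (Linear heads)

Take $n\in[2k,Ck]$ disjointly supported bumps $\varphi_i\in\mathcal K$ of height at least $cn^{-r}$. Let $\Pi$ be the orthogonal projection onto the kernel of $z\mapsto Z(\sum z_i\varphi_i)-Z(0)$. Its trace is at least $n/2$. So for some $i$, the vector $z=\Pi e_i$ satisfies $z_i\ge1/2$ and $\|z\|_p\le|z|\le1$. The inputs $0$ and $\sum z_i\varphi_i$ lie in $\mathcal K$ and have the same output. ∎

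### B.2 Proof of Theorem 3.2 (Upper bound)

By choosing the grid size, it suffices to reach error $Ch$, where $h=m^{-r}$, with a regular grid of $m\ge C$ points, width $Cm^\gamma\log m$ and stability constant $m^C$.

Let $\varsigma$ be the continuous function that equals $n$ on $[n,n+1-1/m]$ for $n\in\mathbb Z$ and is linear on the remaining intervals, which we call *ramps*. Given shifts $\theta_j$, put
$$q_j(u)=\varsigma\big(u(x_j)/h+\theta_j\big).$$
We first choose shifts for which $q(\mathcal K)$ lies in a set as in Lemma A.3, with $n=Cm^\gamma\log m$.

*Case $s=1$.* Order the grid so that consecutive points are neighbors. By Lemma A.1, the numbers $U_j=u(x_j)/h$ satisfy $\sum_j|U_{j+1}-U_j|^p\le C$. Take $\theta_j=\mu j$ with $\mu=m^{-1/(p+1)}$.

At most $C\mu^{-p}=Cm^\gamma$ steps have $|U_{j+1}-U_j|>\mu/2$. At every other step, $U_j+\theta_j$ increases by an amount in $[\mu/2,3\mu/2]$. A run of $t$ such steps meets at most $2\mu t+2$ ramps, each during at most four steps. Hence $q_{j+1}\ne q_j$ for at most $C(\mu m+m^\gamma)\le Cm^\gamma$ indices. Vectors with this property form $m^{Cm^\gamma}$ subspaces of dimension $Cm^\gamma$.

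*Case $s\ge2$.* Partition $\Omega$ into $t\asymp m^\gamma$ equal cubes $Q$. By Lemma A.1 and Hölder's inequality, each $u\in\mathcal K$ satisfies $|u-P_Q|\le\rho_Q$ on $Q$, for polynomials $P_Q$ and radii with $t^{-1}\sum_Q\rho_Q\le Ct^{-s/d}$. We may take the radii, and the coefficients in rescaled coordinates, to be bounded multiples of $t^{-s/d}$. Then there are at most $t^{Ct}$ families $(P_Q,\rho_Q)_Q$.

Draw the $\theta_j$ independently and uniformly from $[0,1]$, and fix a family. For $x_j\in Q$, the interval with center $P_Q(x_j)/h+\theta_j$ and radius $\rho_Q/h$ meets a ramp with probability at most $2\rho_Q/h+1/m$. These probabilities sum to at most $Cm^{1+r}t^{-s/d}+1\le Ct$.

By Lemma A.2 and a union bound, there are shifts such that every family has at most $Ct\log m$ intervals meeting a ramp. All other coordinates of $q(u)$ are determined by the family. This gives $t^{Ct}$ subspaces of dimension $Ct\log m$.

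*The network.* Take $A$ from Lemma A.3, with columns $A_j$, and set $F(x_j,y)=mA_j\varsigma(y/h+\theta_j)$. Then $Z(u)=Aq(u)$. Since $|\varsigma(y)-y|\le1$, Lemma A.1 gives
$$\|u-v\|_\infty\le C_1h\big(1+|Z(u)-Z(v)|\big),\qquad u,v\in\mathcal K.$$
The readout
$$\Phi(z)(x)=\inf_{v\in\mathcal K}\{v(x)+C_1h|z-Z(v)|\}$$
is $C_1h$-Lipschitz and satisfies $u-C_1h\le\Phi(Z(u))\le u$. This proves the bound on $e(k,m,B)$.

For random sensors, keep $\Phi$ and use $F(x,y)=\sum_j\psi_j(x)A_j\varsigma(y/h+\theta_j)$. Here $\psi_j$ is a continuous, polynomially bounded probability density supported within $m^{-C_2}$ of $x_j$. As $\mathcal K$ is uniformly Hölder continuous, $\int F(x,u(x))\,dx$ is within distance $1$ of $Aq(u)$ for large $C_2$. With at least $m^{C_3}$ sensors, the expected Monte Carlo error is also at most $1$. The expected output error is therefore at most $3C_1h$.

Finally, approximate $F$ and $\Phi$ uniformly on the relevant compact sets by a value network and by branch and trunk nets. This gives a one-head VIDON with constant logits. ∎

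### B.3 Proof of Theorem 3.3 (Lower bound)

#### Step 1: Parameters and rescaling

Fix an integer $D\ge\max(3,3/\delta)$. Constants $C$ depend only on $p$ and $D$, and $k$ is large. Let $B=\exp(k^c)$, let $b$ be the least integer with $b^{(p-1)D}\ge k$, and put
$$a=\lceil b^{1-1/p}\rceil,\qquad R=a^D,\qquad L=\lceil10\log_2(kB)\rceil,\qquad\varepsilon=L^{-3}.$$
Let $N\in[kRb,2kRb]$ be a multiple of $b^D$, and let $\ell=2^{D+4}N$. Choose $c$ so small that $L^{4D+8}\le\sqrt b$. Since $p\ge2$,
$$k\le R^p\le Ck,\qquad b^D\le Ck,\qquad N\le k^2,\qquad\sqrt{NR}\le Ck\sqrt b. \tag{B.1}$$

**Proposition B.1.** *Let $F:[0,\ell]\times\mathbb R\to\mathbb R^k$ be Borel and $1$-Lipschitz in $y$, and let $\varrho$ be a probability measure on $[0,\ell]$. There are Lipschitz functions $u,v:[0,\ell]\to[-1,R+1]$ with*
$$\|u-v\|_\infty\ge R/4,\qquad\int_0^\ell|u'|^p+|v'|^p\le Ckb^p,\qquad|Z(u)-Z(v)|\le CN2^{-L}.$$

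To deduce the theorem, put $\lambda=c_0\ell^{-(1-1/p)}k^{-1/p}b^{-1}$. Apply the proposition to $F(x/\ell,\lambda y)/B$ and the rescaled sensor measure. For small $c_0$, the functions $\lambda u(\ell\,\cdot)$ and $\lambda v(\ell\,\cdot)$ lie in $\mathcal K$. Their distance is at least
$$\lambda R/4\ge C^{-1}k^{-(1-1/p^2)}b^{-2}\ge C^{-1}k^{-(1-1/p^2)-2/D}.$$
Their outputs differ by at most $CB^2N2^{-L}\le k^{-2}$, and the theorem follows. It remains to prove the proposition.

#### Step 2: A multiscale sweep

**Boxes and paths.** An *interval of level $0$*, or *column*, has length $8$. An interval of level $l\in\{1,\dots,D\}$ consists of $b$ intervals of level $l-1$, each followed by a gap of its own length. Fill $[0,\ell]$ with $N/b^D$ intervals of level $D$, again with such gaps. There are $N$ columns, and each interval of level $l$ is followed by a gap of length at least $b^l$.

The *bands* of level $l$ are the sets $[ia^l,(i+1)a^l)\subset[0,R)$. A *box* is the product of an interval and a band of the same level. A *cell* is a box of level $0$.

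A box of level $l\ge1$ has $a$ sub-boxes over each of its $b$ subintervals. *Select* one sub-box over each subinterval, making all selections uniformly and independently. The *path* of a cell is the cell itself. The path of a larger box is the union of the paths of its selected sub-boxes.

**Moves.** A *site* consists of a radius $w\in\{1,\frac12,\dots,2^{-L}\}$ and a center $(x_0,y_0)$ in a cell, at distance at least $1$ from both ends of the column. Its *profiles* are the functions
$$f_\tau(x)=y_0+\tau(w-|x-x_0|)_+,\qquad\tau\in[-1,1].$$
A *move of order $i\in\{0,\dots,L\}$* at the site is one of the $2^i$ dyadic subintervals $[\tau,\tau']$ of $[-1,1]$. The vector of this move $\alpha$ is $v_\alpha=Z(f_{\tau'})-Z(f_\tau)$. It has length at most $2^{1-i}$. For $i<L$ it is the sum of the vectors of its two halves, which have order $i+1$.

Sites in a cell form a *row* if they have the same $y_0$ and disjoint intervals $(x_0-w,x_0+w)$.

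**Types and states.** We use at most $3L^2$ *types*, each with a threshold $\sigma$.

- For each radius $w$ and each $\sigma\in\{\varepsilon,\varepsilon/2,\dots,\varepsilon2^{-2L}\}$, the *main type* $(w,\sigma)$ applies to moves of order $0$ and radius $w$.
- For $1\le i\le L$, the *correction type* $i$ applies to all moves of order $i$ and has $\sigma=\varepsilon$.

A *state* consists of one positive definite $k\times k$ matrix $M$ for each type. We suppress the type in the notation. A move is *long* for a type that applies to it if $\|v_\alpha\|_M>\sigma$.

**The sweep.** We proceed from left to right. Each box receives an entry state and, once completed, returns an exit state. The first box of level $D$ receives $M_0=2^{6L}I$ for every type. Each later box of level $D$ receives the exit state of its predecessor.

A box of level $l\ge1$ with entry state $M$ sets $\tilde M=M$. For each subinterval in turn, it hands $\tilde M$ to all $a$ sub-boxes and then replaces $\tilde M$ by the exit state of the selected one. Finally it returns
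$$M'=(1-\varepsilon)M+\varepsilon\tilde M. \tag{B.2}$$
Note that the selections over an interval are used only after that interval is completed.

The cells of a column are treated together. Lengths are measured in their respective entry states.

1. If some move is long for a correction type, *mark* one such move, of the largest possible order.
2. Otherwise, look for a main type with $\varepsilon/\sigma$ long moves in the column whose sites form a row within each cell. If there is one, mark these moves with that type.
3. Otherwise the column is *free*, and the sweep stops.

For each type, the exit state of a cell is given by
$$M'^{-1}=M^{-1}+\sigma\sum_\alpha\frac{v_\alpha v_\alpha^\top}{\|v_\alpha\|_M^2}, \tag{B.3}$$
where the sum is over its marked moves of that type. At most $N2^{2L}$ moves are marked, and each adds a matrix of norm at most $4/\sigma$. Hence all states have eigenvalues in $[2^{-6L},2^{6L}]$.

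Give a marked move the *weight* $\sigma/\varepsilon$, so that each completed column has total weight $1$. The weight $W$ of a box is the total weight on its path.

**Lemma B.2.** *Consider a completed box of level $l$, with weight $W$, entry state $M$ and exit state $M'$.*

*(a) For each type, $(1-\varepsilon\min(1,W))M\preceq M'\preceq M$.*

*(b) $\sum_{\rm types}\log(\det M/\det M')\ge(\varepsilon/10L)^{l+1}W$.*

*(c) For each type and each $z\in\mathbb R^k$, one can write $z-M^{-1}M'z=\sum_\alpha c_\alpha v_\alpha$, using the marked moves of that type on the path, with*
$$\|c\|_\infty\le\|z\|_{M'},\qquad\|M^{-1}M'z\|_M^2+\sigma|c|^2\le\|z\|_{M'}^2.$$

*Proof.* For a cell, let $G$ be the matrix added in (B.3). It is nonzero for at most one type, and for that type $\operatorname{tr}(MG)=\varepsilon W$. This gives (a) and (b).

For (c), we have $z-M^{-1}M'z=GM'z$, so take $c_\alpha=\sigma\,v_\alpha^\top M'z/\|v_\alpha\|_M^2$. Since $\|v_\alpha\|_M>\sigma$ and $M'\preceq M$, we get $|c_\alpha|\le\|z\|_{M'}$ and
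$$\sigma|c|^2\le z^\top M'GM'z=\|z\|_{M'}^2-\|M^{-1}M'z\|_M^2.$$

Now argue by induction on $l$. Multiplying (a) over the selected sub-boxes gives $(1-\min(1,W))M\preceq\tilde M\preceq M$. Then (a) follows from (B.2).

Each eigenvalue $\mu$ of $M^{-1}\tilde M$ lies in $[2^{-12L},1]$, so
$$-\log(1-\varepsilon(1-\mu))\ge\varepsilon(1-\mu)\ge\frac{\varepsilon}{10L}\log\frac1\mu.$$
The log-determinants of the selected sub-boxes telescope, and (b) follows.

Applying (c) to the selected sub-boxes from right to left proves (c) with $\tilde M$ in place of $M'$. Multiply the coefficients by $\varepsilon$. Since $M^{-1}M'z=(1-\varepsilon)z+\varepsilon M^{-1}\tilde Mz$ and $\tilde M\preceq M'$, convexity of the squared norm gives (c) for $M'$. ∎

By (b) and the eigenvalue bounds, the completed boxes of level $D$ have total weight at most
$$27L^3k\,(10L^4)^{D+1}\le k\sqrt b. \tag{B.4}$$

For $1\le l\le D$, write $l'=\lfloor l/p\rfloor$. Let $I$ be an interval of level $l'$ and $J$ a band of level $l$. Starting from the box of level $l$ that contains $I\times J$, the selections lead to one box of level $l'$ over $I$. Call it the *block* $(I,J)$.

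**Lemma B.3.** *There are selections for which the sweep stops at a free column and, for every $1\le l\le D$ and every completed interval $I$ of level $l'$,*
$$\sum_{J\text{ of level }l}\min\big(1,W(I,J)\big)\le L. \tag{B.5}$$

*Proof.* Given the sweep up to and including a column, the cell of that column on the level-$D$ path is uniform among its $R$ cells. Hence the expected total weight on these paths is at least $(N/R)\,\mathbb P(\text{no stop})$. By (B.4), this weight never exceeds $k\sqrt b+b^D$. Since $N/R\ge kb$, the sweep stops with probability $1-o(1)$.

For a completed interval $I$ of level $l$, let $S(I)$ be the sum of the weights of all boxes of level $l$ over it. We claim that, with probability $1-o(1)$, every such $I$ satisfies $S(I)\le(2b/a)^l$. For columns, $S(I)=1$. In general, $S(I)$ is a sum of $b$ adapted terms, one for each subinterval $I_i$. The $i$-th term lies in $[0,S(I_i)]$ and has conditional mean $S(I_i)/a$.

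Replace this term by zero if $I_i$ is not completed or violates its bound. By Lemma A.2, the modified sum exceeds $(2b/a)^l$ with probability at most $e^{-b/(3a)}$. As $b/a\ge b^{1/p}/2$, a union bound over at most $2N$ intervals proves the claim.

Finally, condition on the sweep until $I$, of level $l'$, is completed. The blocks $(I,J)$ are then independent, and each is uniform among $a^{l-l'}$ boxes. If $I$ satisfies its bound, the sum in (B.5) has mean at most
$$S(I)\,a^{l'-l}\le2^Db^{l/p}a^{-l}\le2^D.$$
By Lemma A.2, it exceeds $L$ with probability at most $2^{-L}$. Another union bound finishes the proof. ∎

From now on we fix such selections.

#### Step 3: A tall bump in the free column

Translate the free column to $[-4,4]$. Choose $(x_*,y_*)$ uniformly in $[-1,1]\times[R/4,3R/4]$. On this column, $u$ and $v$ will be
$$y_*\pm\tfrac R8\big(1-(x-x_*)^2\big)_+. \tag{B.6}$$
Let $\chi$ be the indicator of the region between these graphs. The contribution of the column to $Z(u)-Z(v)$ is $T=\iint\chi\,\partial_yF\,dy\,d\varrho$. We decompose it into moves.

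Let $\phi_w$ be the indicator of the diamond $\{|x|+|y|<w\}$, divided by its area $2w^2$. Then $\phi_{2w}$ is the average of the four translates of $\phi_w$ by $(\pm w,0)$ and $(0,\pm w)$. Put $\chi_1=\chi$. For $w<1$, let $\chi_w$ be $\chi$ minus the average of its four translates by these vectors. Telescoping gives $\chi*\phi_{2^{-L}}=\sum_w\chi_w*\phi_w$.

The graphs (B.6) are $R$-Lipschitz, so $\int|\chi-\chi*\phi_{2^{-L}}|\,dy\le CR2^{-L}$ for every $x$. Write $v_w(\zeta)$ for the vector of the move of order $0$ with radius $w$ and center $\zeta$. We obtain
$$T=\sum_w\frac1{2w^2}\int\chi_w(\zeta)\,v_w(\zeta)\,d\zeta+O(R2^{-L}). \tag{B.7}$$

For every $\zeta$ and every square-integrable Hilbert-valued function $G$,
$$\mathbb E|\chi_w(\zeta)|\le Cw,\qquad\mathbb E\Big\|\int\chi_wG\Big\|^2\le CRw^3\int\|G\|^2. \tag{B.8}$$
Indeed, $(x_*,y_*)$ has density $1/R$ and $\|\chi_w\|_{L^1}\le CRw$, which gives the first bound. By Lemma A.5 and scaling, $|\hat\chi(\xi)|\le CR|\xi|^{-3/2}$. For $w<1$, passing to $\chi_w$ multiplies $\hat\chi$ by
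$$1-\tfrac12(\cos w\xi_1+\cos w\xi_2)\le C(w|\xi|)^{3/2}.$$
Thus $\|\hat\chi_w\|_\infty\le CRw^{3/2}$ for all $w$, and Plancherel's theorem gives the second bound.

For each $w$, assign every center $\zeta$ in the free column to the smallest threshold $\sigma$ for which $v_w(\zeta)$ is not long for the type $(w,\sigma)$. Such a threshold exists, because a free column has no long move of type $(w,\varepsilon)$. Let $U_{w,\sigma}$ be the set of centers assigned to $\sigma$. Then
$$|U_{w,\sigma}|\le4\varepsilon w/\sigma. \tag{B.9}$$
For the smallest threshold, this follows from $6R\le2^L$. For any other threshold, all moves centered in $U_{w,\sigma}$ are long for $(w,\sigma/2)$. By averaging, one can choose a row of spacing $2w$ in each cell so that these rows contain at least $|U_{w,\sigma}|/(2w)$ such moves. As the column is free, this number is less than $2\varepsilon/\sigma$.

For each main type and each cell $j$ of the free column, define the *residual*
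$$z_j=\frac1{2w^2}\int_{U_{w,\sigma}\cap\,\text{cell }j}\chi_wv_w.$$
The residuals of all types sum to $T+O(R2^{-L})$. Measure each in the entry state of its cell. By (B.8) and (B.9),
$$\mathbb E\sum_{\rm types}\sum_j\|z_j\|\le CL^2\varepsilon=C/L. \tag{B.10}$$

#### Step 4: Fractional cancellation

Let $I_l$ be the interval of level $l$ containing the free column. For $1\le l\le D$, *zone $l$* is the part of $I_l$ to the left of $I_{l-1}$. Its *slots* are its intervals $I$ of level $l'$. Each slot carries one block $(I,J)$ for every band $J$ of level $l$.

*Zone $D+1$* is everything to the left of $I_D$. It has the single band $[0,R)$, its slots are columns, and its blocks are the cells on the level-$D$ paths.

We carry the residuals leftwards through the zones. On entering a zone, we add up the residuals of each type within each of its bands. A residual is measured in the entry state of the block it last passed, and initially in that of its cell. Three facts follow from the definition of the sweep.

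- Residuals that are added are measured in the same state.
- That state dominates the exit state of the next block on the left, because the operation (B.2) only increases $\tilde M$.
- At the left end, the state is $M_0$.

**The update.** At a slot, consider the block of band $J$, with weight $W$ and states $M,M'$. For each main type, apply Lemma B.2(c) to the residual $z$ of this band. This gives
$$y:=z-M^{-1}M'z=\sum_\alpha c_\alpha v_\alpha.$$
Put
$$P_J=\frac{\min(1,W)}{2L}+\max_{\rm types}\|c\|_\infty.$$
If $\sum_JP_J\le1$, *keep* at most one block of the slot, choosing $J$ with probability $P_J$. Otherwise declare *failure*, reset all $P_J$ to $1$, keep all blocks of the slot, and continue.

Let $\eta$ be the indicator that the block is kept, and write $P=P_J$. Give its main moves the coefficients $\eta c_\alpha/P$, and replace $z$ by
$$z^+=z-\eta y/P. \tag{B.11}$$
Blocks with $P=0$ have $M'=M$ and are skipped.

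Put $t=\|z\|_M^2-\|z\|_{M'}^2=z^\top My$. Lemma B.2(a) gives $0\preceq M-M'\preceq2PL^{-2}M$. Together with Lemma B.2(c), this yields
$$\|y\|_M^2\le Pt/4,\qquad t\le4PL^{-2}\|z\|_{M'}^2,\qquad\sigma|c|^2\le t. \tag{B.12}$$
Expanding the square in (B.11), we find
$$\|z^+\|_M^2\le\|z\|_{M'}^2+t-\tfrac74\eta t/P,\qquad\mathbb E\big[\|z^+\|_M^2\mid\text{past}\big]\le\|z\|_{M'}^2-\tfrac34t. \tag{B.13}$$

**Lemma B.4.** *With probability $1-o(1)$, there is no failure, the final residuals have total $M_0$-norm at most $1/2$, and at most $kb$ cells are kept in zone $D+1$.*

*Proof.* By (B.13), the sum of the norms of all residuals is a nonnegative supermartingale. By (B.10) and the maximal inequality, it stays below $1/2$ with probability $1-O(1/L)$. On this event, (B.5) and Lemma B.2(c) give $\sum_JP_J\le1$ at every slot.

For the last assertion, fix a main type. Let $V_l=\mathbb E\sum_J\|z_J\|^2$ on entering zone $l$. The update can be written as
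$$z^+=M^{-1}M'z+(1-\eta/P)y.$$
The first term is a deterministic linear contraction between the successive norms, and the second is conditionally centered. So $z_J$ is the sum of a vector $\bar z_J$, obtained from the contractions alone, and contracted martingale increments.

We have $\bar z_J=(2w^2)^{-1}\int\chi_wG_J$. Here $G_J$ is deterministic, has norm at most $\sigma$, and is supported on the part of $U_{w,\sigma}$ in the band $J$. By (B.8) and (B.9),
$$\mathbb E\sum_J\|\bar z_J\|^2\le Cw^{-4}\cdot Rw^3\cdot\sigma^2|U_{w,\sigma}|\le CR\sigma\varepsilon.$$

At a slot without failure, at most one block is kept. Its increments therefore contribute conditional variance at most $\sum_J\|y_J\|_M^2/P_J\le\sum_Jt_J/4$, even after bands are merged. At a slot with failure, they vanish. Moreover, (B.13) gives $\frac34\mathbb E\sum_{\text{zone }j}t\le V_j$. Hence
$$V_l\le CR\sigma\varepsilon+\tfrac13\sum_{j<l}V_j,$$
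and so $V_{D+1}\le CR\sigma\varepsilon$.

By (B.12) and (B.13), zone $D+1$ has $\mathbb E\sum|c|^2\le CR\varepsilon$ for each type. The total over all types is at most $CR$. Using (B.4), Cauchy–Schwarz and (B.1), the expected number of cells kept in this zone is at most
$$k\sqrt b+C\sqrt{NR}\le Ck\sqrt b.$$
Markov's inequality completes the proof. ∎

Call a cell or a marked move *kept* if it lies on the path of a kept block. On the event of Lemma B.4, we have
$$T=\sum_{\alpha\text{ kept, of order }0}c^{(0)}_\alpha v_\alpha+O(R2^{-L}),\qquad|c^{(0)}_\alpha|\le1. \tag{B.14}$$

#### Step 5: Rounding

A fraction of a move vector need not be realizable, because $F$ is nonlinear. The correction moves allow us to remove the fractions.

**Lemma B.5.** *With probability $1-o(1)$, every kept move $\alpha$ of order $i<L$ satisfies*
$$\Big|v_\alpha-\sum_\beta g_{\alpha\beta}v_\beta\Big|\le2^{-3L},\qquad\sum_\beta g_{\alpha\beta}^2\le68L^{-2},$$
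*for some coefficients $g_{\alpha\beta}$, where $\beta$ ranges over the kept moves of order $i+1$.*

*Proof.* Fix a marked move $\alpha$ of order $i<L$ on the path of a block, and work with the correction type $i+1$. By the marking rules, neither half of $\alpha$ is long. So $z=v_\alpha$ has norm at most $2\varepsilon$ in the entry state of its cell.

Apply Lemma B.2(c), from right to left, to the earlier cells on the path of its block. The squares of the resulting coefficients sum to at most $4\varepsilon$. The remaining vector has norm at most $2\varepsilon$ in the entry state of the block.

Carry this vector leftwards by (B.11), using the same $P$ and $\eta$ as in Step 4. The estimates (B.12) and (B.13) still apply. Let $X$ be its squared norm plus $\frac14\sum\eta t/P$, where the sum is over the blocks passed so far. One step gives
$$X^+\le X+t\big(1-\tfrac32\eta/P\big).$$
Put $q=L^2/8$. If $X>0$, put $h=qt/X$, so that $h\le P/2$ by (B.12). Since $1-e^{-3x/2}\ge x$ on $[0,1/2]$,
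$$\mathbb E\big[(X^+/X)^q\mid\text{past}\big]\le e^h\big(1-P+Pe^{-3h/(2P)}\big)\le e^h(1-h)\le1.$$
Thus $X^q$ is a supermartingale. The final value of $X$ exceeds $8\varepsilon^2$ with probability at most $2^{-L^2/8}$. This allows a union bound over all marked moves.

If $X\le8\varepsilon^2$, the final vector has Euclidean length at most $2^{-3L}$, and $\sum\eta t/P\le32\varepsilon^2$. A block with $t>0$ contains a correction move, so it has $W\ge1$ and $P\ge1/(2L)$. The coefficients in these blocks therefore satisfy
$$\sum\frac{\eta|c|^2}{P^2}\le\frac{2L}\varepsilon\sum\frac{\eta t}P\le64L\varepsilon.$$
Adding $4\varepsilon$ proves the lemma. ∎

Fix an outcome for which Lemmas B.4 and B.5 both hold. There are at most $N$ marked correction moves. Apply Lemma A.4 to the coefficients $c^{(0)}$ and the vectors $g_\alpha=(g_{\alpha\beta})_\beta$. This replaces $c^{(0)}$ by coefficients in $\{0,\pm1\}$. Up to an error $O(2^{-3L})$ per move, the difference is a combination of kept moves of order $1$, with coefficients
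$$\|c^{(1)}\|_\infty\le CL^{-1}\sqrt{\log2N}\le1.$$
Repeat this for the orders $1,\dots,L-1$. Then discard the moves of order $L$, whose vectors have length at most $2^{1-L}$. We obtain
$$T=\sum_{\alpha\text{ kept}}\tilde c_\alpha v_\alpha+O(N2^{-L}),\qquad\tilde c_\alpha\in\{0,\pm1\}. \tag{B.15}$$

#### Step 6: The two inputs

The kept cells lie in distinct columns, and the marked sites of each kept cell form a row. On its column, let $u$ and $v$ equal the height of this row, or any height in the cell if the row is empty. At each move with $\tilde c_\alpha\ne0$, give $u$ and $v$ the two endpoint profiles of the move, in the order that contributes $-\tilde c_\alpha v_\alpha$ to $Z(u)-Z(v)$.

On the free column, use (B.6). Join consecutive columns of this construction by line segments common to $u$ and $v$, and extend both functions by constants at the ends. Then $\|u-v\|_\infty\ge R/4$, and (B.15) gives $|Z(u)-Z(v)|\le CN2^{-L}$.

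It remains to bound $\int|u'|^p+|v'|^p$. There are at most $kb+b^D\le Ckb$ kept cells.

- Each kept column contributes at most $C$. The free column contributes at most $CR^p\le Ck$.
- Consider a segment joining two cells of the same block, or two cells of the same level-$D$ path in zone $D+1$. If the smallest interval containing both has level $l$, the segment changes height by at most $a^l$ over a length of at least $b^{l-1}$. It contributes at most $Ca^{lp}b^{-(l-1)(p-1)}\le Cb^{p-1}$.
- Any other segment starting in zone $D+1$ has length at least $b^D$. It contributes at most $CR^pb^{-D(p-1)}\le C$.
- Every remaining segment leaves a slot of some zone $l\le D$. There are at most $b^{l-l'}$ of these in zone $l$, each of length at least $b^{l'}$. Together they contribute at most $CR^pb^{l-pl'}\le Ckb^p$.

The total is at most $Ckb^p$. This proves Proposition B.1, and with it Theorem 3.3. ∎
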